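# Global Minimizers of One-Bit Autoencoders Beyond Gaussian Data: Rotations, the Identity, and the Transition Between Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that a two-layer autoencoder with sign activation compresses i.i.d. data in one of two ways: by a random rotation, which ignores the structure of the data, or by the identity. Whether either is optimal among all weights has been known only for Gaussian data and for trivial cases such as fair signs. We prove this dichotomy for weakly non-Gaussian sources. For sparse Gaussian data whose density exceeds an absolute constant, no weights improve on the Gaussian error $1-2r/\pi$ at rate $r\le1$. For a symmetric source with finite moments and nonzero fourth cumulant, mixed with enough Gaussian noise, the optimal error is exactly $1-r\max\{2/\pi,(\mathbb E|x_1|)^2\}$. The lower bounds hold in every dimension, assume nothing about the weights, and describe all near-minimizers. For bounded noisy sources in the identity phase, gradient flow over weight-tied rotations stays on a plateau of diverging length and then converges almost surely to a global minimizer. Some restriction on the source is necessary, since the formula fails for very sparse data.

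## 1 Introduction

A two-layer one-bit autoencoder stores $x\in\mathbb R^d$ in $n=rd$ bits and decodes linearly:
$$
\hat x=A\,\mathrm{sign}(Bx),\qquad \mathcal R(A,B)=d^{-1}\,\mathbb E\|x-\hat x\|^2. \tag{1}
$$
For standard Gaussian data and $r\le1$, the minimum of $\mathcal R$ is $1-2r/\pi$ (Shevchenko et al., 2023).

Kögler, Shevchenko, Hassani and Mondelli (2024) studied (1) for other i.i.d. sources of unit variance. For sparse Gaussian data, they proved that gradient descent again reaches $1-2r/\pi$. For general data, they compared two candidates: a random rotation, with error $1-2r/\pi$, and the identity, with error $1-r(\mathbb E|x_1|)^2$.They conjectured that training finds the better of the two, and reported a phase transition between them. Their results evaluate particular weights and give no lower bound over all weights. This leaves a basic question open:

> *Are these two solutions the fundamental limit of the architecture, or only the ones that training finds?*

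We answer it for sources close to the Gaussian.

- **Exact optimum.** Theorem 4.1 shows that the better candidate is globally optimal. It covers mildly sparse Gaussian data and noisy versions of general symmetric sources. Both phases occur.
- **Training dynamics.** For bounded noisy sources, Theorem 4.3 shows that gradient flow over weight-tied rotations attains this optimum. In the identity phase the loss follows a staircase.
- **Benefit of nonlinearities.** Corollary 5.1 shows that, in the rotation phase, a nonlinear output beats *every* autoencoder of the form (1).

Proposition 5.2 shows that closeness to the Gaussian cannot be dropped. We do not compute how close the source must be, and our constants are poor. In particular, the theorems do not cover the noiseless sparse Rademacher experiments of Kögler et al. (2024).

## 2 Related work

**Theory of shallow autoencoders.** Refinetti & Goldt (2022) and Nguyen (2021) analyze training at vanishing and diverging rates. Cui & Zdeborová (2023) and Conde Mendes et al. (2026) treat structured data by methods from statistical physics. Basu Roy Chowdhury & Weiner (2026) bound the loss on sparse inputs when the encoder is linear. The closest converse is the Gaussian one of Shevchenko et al. (2023). It uses the fact that the covariance of the bits is an entrywise function of $BB^\top$, which fails for other product measures.

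**One-bit quantization.** Bhadane & Wagner (2022) optimize a single bit. Fesl & Utschick (2024) compute estimators under Gaussian mixture priors, and Ma et al. (2021) optimize the spectrum of a sensing matrix. Here all bits are optimized jointly, over all matrices.

**Techniques.** Lemma A.4 bounds the gain from each bit in turn, in the spirit of the $\pi/2$ efficiency bound of Kipnis & Duchi (2022). The objective in Theorem 4.3 is the population version of iterative quantization (Gong & Lazebnik, 2011). Its leading term is the $\ell^4$ objective on the orthogonal group studied by Zhai et al. (2020).

## 3 Preliminaries

**Notation.** Throughout, $n\le d$ and $r=n/d$. The rows $b_i$ of $B$ have unit norm, which loses no generality. As in Kögler et al. (2024), $\mathrm{sign}(0)$ is an independent fair sign. We write $\circ$ for entrywise products and powers. The squared Frobenius distance from $B$ to the matrices with orthonormal rows is $\mathsf D(B)$.

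**Data distributions.** Let $g\sim\mathcal N(0,I)$. We consider two models, each with a parameter $\eta$ measuring its distance from the Gaussian.

- *Sparse model.* Here $x=P_Sg/\sqrt p$. The set $S$ contains each coordinate independently with probability $p$, and $P_S$ is the coordinate projection. We set $\eta=1-p$.
- *Noisy model.* Here $x=\sqrt{1-\varepsilon^2}\,g+\varepsilon\xi$. The vector $\xi$ is independent of $g$, with i.i.d. symmetric entries of unit variance and finite moments. We assume $\kappa:=\mathbb E\xi_1^4-3\ne0$ and set $\eta=\varepsilon^4$.

The *identity phase* is the noisy model with $\kappa<0$. The other cases form the *rotation phase*. For a unit vector $b$, put
$$
\alpha=\max\Big\{\frac2\pi,(\mathbb E|x_1|)^2\Big\},\qquad
\omega(b)=\begin{cases}\|b\|_4^4&\text{in the rotation phase,}\\ 1-\|b\|_4^4&\text{in the identity phase.}\end{cases}
$$

## 4 Fundamental limits of a linear decoding layer

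**Theorem 4.1 (Converse for all weights).** *There are $\eta_0,c>0$ such that, in either model with $0<\eta\le\eta_0$, for all $n\le d$ and all $A,B$,*
$$
\mathcal R(A,B)\ \ge\ 1-r\alpha+\frac cd\Big(\mathsf D(B)+\eta\sum_{i=1}^n\omega(b_i)\Big). \tag{2}
$$
*Moreover, $\alpha>2/\pi$ exactly in the identity phase. The constants are absolute in the sparse model and depend only on the law of $\xi_1$ in the noisy model.*

Proposition 4.2 of Kögler et al. (2024) supplies the matching upper bounds. A subsampled Haar matrix achieves $1-2r/\pi$ as $d\to\infty$, and a subsampled identity achieves $1-r(\mathbb E|x_1|)^2$ for every $d$. Together with (2), this gives the following.

**Corollary 4.2 (Phase transition).** *Under the assumptions of Theorem 4.1, for fixed $r\le1$,*
$$
\lim_{d\to\infty}\ \inf_{A,B}\mathcal R(A,B)=1-r\max\{2/\pi,(\mathbb E|x_1|)^2\}.
$$
*In the identity phase, the optimal encoders in every dimension are exactly the subsampled signed permutation matrices. In the rotation phase, asymptotically optimal encoders satisfy $\mathsf D(B)=o(d)$ and $\sum_i\|b_i\|_4^4=o(d)$.*

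Thus, for $p\ge1-\eta_0$, the gradient descent of Kögler et al. (2024) reaches the global optimum. Its failure to use sparsity is a limitation of the architecture. If $\xi$ is sparse Rademacher with density $p$, then $\kappa=1/p-3$. With enough noise, the optimum is a rotation for $p<1/3$ and the identity for $p>1/3$.

**Proof sketch.** Each bit is a linear function of $x$ plus an uncorrelated quantization noise. A decoder with large entries can cancel the noise of nearly dependent bits. Hence the loss cannot simply be perturbed around the Gaussian case. An error of size $o(1)$ per neuron would also be too large to identify the exact optimum.

We split the neurons into two groups. The *near* group has $O(\mathsf D(B))$ members and contains all strong dependencies. For it, we reveal the non-Gaussian part of the source and use a martingale bound valid for every decoder (Lemma A.4). The error is paid only on this group, and the penalty $\mathsf D(B)$ absorbs it.

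The remaining *far* neurons have almost orthogonal noises. The main step shows that these noises are also almost orthogonal to the entire span of the near noises, however ill-conditioned that family is (Proposition A.5). Each far neuron then contributes essentially no more than it would alone. Every error is a small multiple of the penalty in (2). Appendix A gives the full proof. ∎

**Staircases in the learning dynamics.** Both candidates have $BB^\top=I$ and $A\propto B^\top$. In this class, the best scalar gives
$$
\mathcal R=1-r(\Phi/n)^2,\qquad \Phi=\sum_{i=1}^n\mathbb E|\langle b_i,x\rangle|.
$$
Let $B(t)$ be the first $n$ rows of $Q(t)\in O(d)$. We take $Q(0)$ Haar and let $\dot Q=\operatorname{grad}\Phi$ in the Frobenius metric. Write $\mathcal R(t)$ for the resulting loss.

**Theorem 4.3 (Gradient flow finds the optimum).** *Consider the noisy model with bounded $\xi_1$ and sufficiently small $\varepsilon$, and fix $r\le1$.*

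1. *If $\kappa>0$, then $\sup_{t\ge0}|\mathcal R(t)-(1-2r/\pi)|\to0$ in probability as $d\to\infty$.*
2. *If $\kappa<0$, the same holds with the supremum over $t\le T_d$, for any $T_d=o(d^{1/3})$. Yet for every $d$, almost surely, $B(t)$ converges as $t\to\infty$ to a subsampled signed permutation.*

The proof is in Appendix B. The flow is constrained, but its limiting loss is optimal among all $(A,B)$. We do not claim that the exponent $1/3$ is sharp.

## 5 Nonlinear decoders and strong sparsity

**Corollary 5.1.** *In the rotation phase, with $0<\eta\le\eta_0$ and fixed $r\in(0,1]$, there is a Lipschitz $f$ with the following property. For subsampled Haar $B$, the limiting error of $f(B^\top\mathrm{sign}(Bx))$ is strictly below $\lim_d\inf_{A,B}\mathcal R(A,B)$.*

*Proof.* By Proposition 5.1 of Kögler et al. (2024), the error tends to $\mathbb E(x_1-f(ax_1+sg_1))^2$, where $a=r\sqrt{2/\pi}$ and $s^2=r-a^2$. The best linear $f$ gives $1-2r/\pi$. In a Gaussian channel the posterior mean is linear only for a Gaussian input. A Lipschitz approximation of the posterior mean therefore does strictly better, and Corollary 4.2 applies. ∎

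Noise cancellation is a real obstacle to extending Theorem 4.1.

**Proposition 5.2.** *In the sparse model with $p$ sufficiently small, $\limsup_d\inf_{A,B}\mathcal R\le1-2.1\,r/\pi$ for every $r\in(0,1]$.*

*Proof.* Reserve $\lfloor\sqrt d\rfloor$ coordinates, and let $y$ be their normalized sum, which is asymptotically standard Gaussian. From the other coordinates form $n/16-o(n)$ blocks of size 16. Let $H$ be a Hadamard matrix of order 16 whose first column is constant. In each block, set
$$
z_i=\mathrm{sign}\Big(\sqrt p\sum_kH_{ik}x_k+\frac y{\sqrt3}\Big),\qquad f_k=\frac1{16}\sum_iH_{ik}z_i\quad(k\ne1).
$$
Suppose $y\ne0$ and at most one coordinate of the block is active. Then
$$
f_k=\mathbb 1\{k\in S\}\,\mathrm{sign}(g_k)\,\mathbb 1\{\sqrt3|g_k|>|y|\}.
$$
Two or more coordinates are active with probability $O(p^2)$. As $d\to\infty$, polar coordinates give
$$
\mathbb Ef_k^2\to\tfrac23p+O(p^2),\qquad \mathbb Ef_kx_k\to\sqrt{3p/(2\pi)}+O(p^{3/2}).
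$$
So $f_k$ explains variance $9/(4\pi)+O(p)$ of $x_k$. Finally, $\frac{15}{16}\cdot\frac94>2.1$. ∎

## A Proof of Theorem 4.1

### A.1 Additional notation

We use a parameter $\delta\le1/100$, chosen at the end. Constants $c,C>0$ do not depend on $\delta,\eta,n,d,B$. The symbol $o(1)$ denotes a quantity that vanishes as $\eta\to0$ for fixed $\delta$, uniformly in $n,d,B$.

**Explained variance.** Identify $v\in\mathbb R^d$ with $\langle v,x\rangle\in L^2$, and call this subspace $\mathcal L$. Write
$$
z_i=\mathrm{sign}\langle b_i,x\rangle=\mu_i+\nu_i,\qquad \mu_i=\mu(b_i)=\mathbb E[xz_i]\in\mathcal L,\qquad\nu_i\perp\mathcal L.
$$
For $J\subset[n]$, let $Z_J$ and $\mathcal N_J$ be the spans of $(z_j)_{j\in J}$ and $(\nu_j)_{j\in J}$. With $P$ denoting orthogonal projection, put $V(J)=\operatorname{tr}(P_{Z_J}P_{\mathcal L})$. Least squares gives $\min_A\mathcal R=1-V([n])/d$. We also set
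$$
\Delta(b)=\alpha-\|\mu(b)\|^2,\qquad \mathsf D=\mathsf D(B),\qquad \mathsf E=\mathsf D+\sum_i\Delta(b_i).
$$

**Conditional Gaussian form.** Call $S$ or $\xi$ the latent variable. Given it, $z_i$ is a threshold function of $\langle u_i,g\rangle$ for a unit vector $u_i$.

- In the noisy model, $u_i=b_i$, and we put $S=[d]$.
- In the sparse model, $u_i=P_Sb_i/\|P_Sb_i\|$. If $P_Sb_i=0$, we take $u_i$ to be an auxiliary Gaussian coordinate private to neuron $i$.

We use conditional expansions in the normalized Hermite polynomials $H_\ell$. In degree $\ell$, the function $H_\ell(\langle u,g\rangle)$ corresponds isometrically to $u^{\otimes\ell}$.

**Measures of non-orthogonality.** For a finite family $v$ in a Hilbert space, with Gram eigenvalues $\lambda_j$, put $\mathsf D(v)=\sum_j(\sqrt{\lambda_j}-1)^2$. This is its squared distance to an orthonormal family, with the space enlarged if necessary. In particular, $\sqrt{\mathsf D}$ is 1-Lipschitz.

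For a symmetric matrix $Y$, put
$$
\mathsf h(Y)=\min_{Y=Y_1+Y_2}\big(\|Y_1\|_F^2+\|Y_2\|_*\big),
$$
where $\|\cdot\|_*$ is the nuclear norm. Let $\operatorname{off}Y$ be the off-diagonal part of $Y$, and write $\mathsf h[v]=\mathsf h(\operatorname{off}\operatorname{Gram}v)$.

### A.2 Auxiliary results

**Lemma A.1.** *Let $v,v'$ be families with $\|v_i\|\le1$.*

1. *The value $\mathsf h(Y)$ lies between $\frac12\sum_j\min(\lambda_j^2,|\lambda_j|)$ and $\sum_j\min(\lambda_j^2,|\lambda_j|)$, where $\lambda_j$ are the eigenvalues of $Y$. It is monotone on positive semidefinite matrices, and $\mathsf h(Y+Y')\le2\mathsf h(Y)+2\mathsf h(Y')$.*
2. *If $K\succeq0$ has diagonal entries at most $s\le1$, then $\mathsf h(K\circ Y)\le s\,\mathsf h(Y)$. Hence $\mathsf h(\operatorname{off}Y)\le4\mathsf h(Y)$.*
3. *We have $\mathsf h[v']\le C\mathsf h[v]+C\sum_i\|v_i-v_i'\|^2$. Hence $\mathsf h[v]\le C\mathsf D(v)$. For unit vectors, also $\mathsf D(v)\le2\mathsf h[v]$.*
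4. *If $\dim\mathcal K\le m$, then $\sum_i\|P_{\mathcal K}v_i\|^2\le m\max_i\|v_i\|^2+\sqrt{m\,\mathsf h[v]}+\mathsf h[v]$.*

*Proof.* Taking diagonal parts in an eigenbasis of $Y$ decreases both norms. So $\mathsf h(Y)=\sum_j\min_s(s^2+|\lambda_j-s|)$, which with the definition gives 1. Entrywise multiplication by $K$ has norm at most $s$ for both norms, which gives 2.

For 3, regard the families as operators. Split $v=v^0+v^1$ according to whether the singular values are at most 2 or larger. Weyl's inequality gives $\|v^1\|_F^2\le C\mathsf h[v]$. In the difference of the Gram matrices, bound the products of $v^0$ and $v'-v$ in Frobenius norm, and all other terms in nuclear norm. The last claim follows from $(\sqrt\lambda-1)^2\le\min((\lambda-1)^2,|\lambda-1|)$.

The left side of 4 is at most the sum of the $m$ largest Gram eigenvalues. Bound separately the contributions of the diagonal, $Y_1$ and $Y_2$. ∎

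**Lemma A.2.** *Let $G$ be the Gram matrix of $m$ vectors $v$. Let $N\succeq0$ satisfy $N\succeq(1-\alpha)I+E$. Then, for $\alpha\in[1/2,3/4]$,*
$$
\operatorname{tr}G(G+N)^+\le\alpha m+(1-\alpha)(\operatorname{tr}G-\alpha m)-c\,\mathsf D(v/\sqrt\alpha)-\alpha\operatorname{tr}E+C\mathsf h(E).
$$

*Proof.* Put $a=1-\alpha$. Split $E=E_0+E_1$ spectrally, with $E_0$ containing the eigenvalues of modulus at most $a/2$. Then $\|E_0\|_F^2$, $\operatorname{rank}E_1$ and $|\operatorname{tr}E_1|$ are at most $C\mathsf h(E)$.

The left side is the trace of the product of two projections: onto $\{(G^{1/2}w,N^{1/2}w)\}$, and onto the first block. Restricting $w$ to a subspace of codimension $k$ lowers it by an amount in $[0,k]$. It is also decreasing in $N$. Restricting to $\ker E_1$ therefore bounds it by
$$
\operatorname{rank}E_1+\operatorname{tr}G(G+aI+E_0)^{-1}.
$$
With $R=(G+aI)^{-1}$, the resolvent identity bounds the last trace by
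$$
\operatorname{tr}GR-\operatorname{tr}(GR^2E_0)+C\|E_0\|_F^2 .
$$
For an eigenvalue $\lambda$ of $G$,
$$
\frac\lambda{\lambda+a}=\alpha+a(\lambda-\alpha)-a\frac{(\lambda-\alpha)^2}{\lambda+a},\qquad \Big|\frac\lambda{(\lambda+a)^2}-\alpha\Big|\le C\big|\sqrt{\lambda/\alpha}-1\big|.
$$
Also $(\lambda-\alpha)^2/(\lambda+a)\ge c(\sqrt{\lambda/\alpha}-1)^2$. The Cauchy–Schwarz and Young inequalities finish the proof. ∎

**Lemma A.3 (One neuron).** *For small $\eta$ and every unit vector $b$,*
$$
c\,\eta\,\omega(b)\le\Delta(b)=o(1),\qquad\|\mu(b)-\sqrt\alpha\,b\|^2\le C\Delta(b).
$$
*Moreover, $\alpha>2/\pi$ exactly in the identity phase.*

*Proof for the sparse model.* Here $(\mathbb E|x_1|)^2=2p/\pi$, so $\alpha=2/\pi$. Put $M=P_S/\sqrt p$ and $\hat\mu=\mu/\sqrt\alpha=\mathbb E[Mu]$. Each $\hat\mu_k$ has the sign of $b_k$, and $|\hat\mu_k|\ge\sqrt p\,|b_k|$. Therefore
$$
\eta\ge1-\|\hat\mu\|^2=\mathbb E\|u-M\hat\mu\|^2\ge\mathbb E(1-\|M\hat\mu\|)^2\ge\tfrac19\operatorname{Var}\|M\hat\mu\|^2\ge\tfrac{p\eta}9\|b\|_4^4.
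$$
Since $P_Sb$ is a multiple of $u$ of norm at most one, we also have
$$
1-\|\hat\mu\|^2\ge\mathbb E\|M\hat\mu\wedge P_Sb\|^2=p\big(\|\hat\mu\|^2-\langle\hat\mu,b\rangle^2\big).
$$
Thus $\|\hat\mu-b\|^2\le2(1-\langle\hat\mu,b\rangle^2)\le C\Delta(b)$.

*Proof for the noisy model.* Put $\theta=\varepsilon/\sqrt{1-\varepsilon^2}$ and $y=\langle b,\xi\rangle$. Then
$$
\mathrm{sign}\langle b,x\rangle=\sum_{\ell\ge0}a_\ell(\theta y)H_\ell(\langle b,g\rangle),\qquad a_0(s)=\operatorname{erf}(s/\sqrt2),\qquad a_1=a_0'.
$$
Hence $\mu(b)=\sqrt{1-\varepsilon^2}\,\big(\mathbb E[a_1(\theta y)]\,b+\theta\,\mathbb E[\xi a_0(\theta y)]\big)$.

Call a function *tame* if it and each of its derivatives have polynomial growth, uniformly in the parameters. For tame $\psi$, Lindeberg replacement and Taylor expansion in the symmetric variable $\xi_k$ give
$$
\mathbb E\psi(y)=\mathbb E\psi(g_1)+O(\|b\|_4^4),\qquad\mathbb E\xi_k\psi(y)=b_k\mathbb E\psi'(y)+O(|b_k|^3). \tag{3}
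$$
By Rosenthal's inequality, the map $b\mapsto\psi(y)\in L^2$ has derivatives bounded on the unit ball independently of $d$.

Expand $a_1(\theta y)$ and $\theta a_0(\theta y)$ through order $\theta^4$. Subtract the same formula for Gaussian $\xi$, in which case $\mu=\sqrt{2/\pi}\,b$. This gives
$$
\mu(b)=\sqrt{2/\pi}\,b+\lambda\big[\kappa(3\|b\|_4^4\,b-4b^{\circ3})+\theta^2R(b)\big],\qquad\lambda\asymp\varepsilon^4.
$$
Here $R(b)$ is $\mathbb E[\psi_1(y)]b+\mathbb E[\xi\psi_2(y)]$ minus its Gaussian value, for tame $\psi_1,\psi_2$. Thus $R$ is Lipschitz, and (3) gives $|R_k|\le C|b_k|(\|b\|_4^4+b_k^2)$.

For $\phi(b)=\mathbb E|\langle b,x\rangle|=\langle\mu,b\rangle$, we obtain
$$
\phi(b)=\sqrt{2/\pi}+\lambda\big[-\kappa\|b\|_4^4+\theta^2\varrho(b)\big],\qquad\|\mu-\phi b\|^2\le C\lambda^2\|b\|_6^6, \tag{4}
$$
where $\varrho(b)=\mathbb E\psi_3(y)-\mathbb E\psi_3(g_1)$ for a tame $\psi_3$. If $\kappa>0$, the claims follow from $|\varrho|\le C\|b\|_4^4$ and $\|\mu\|^2=\phi^2+\|\mu-\phi b\|^2$.

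If $\kappa<0$, let $e$ be the signed coordinate vector nearest to $b$, so that $\|b-e\|^2\asymp\omega(b)$. By symmetry, both $\mu-\phi b$ and the spherical gradient of $\varrho$ vanish at $e$. Hence
$$
|\varrho(b)-\varrho(e)|\le C\omega(b),\qquad \|\mu-\phi b\|^2\le C\lambda^2\omega(b).
$$
It follows that $\sqrt\alpha=\phi(e)>\sqrt{2/\pi}$ and $\sqrt\alpha-\phi(b)\asymp\lambda\omega(b)$. ∎

### A.3 A bound for arbitrary neurons

**Lemma A.4.** *For every $J\subset[n]$,*
$$
V(J)\le\tfrac2\pi|J|-c\,\mathsf D(z_J)+o(1)|J|,\qquad\mathsf D(b_J)\le C\mathsf D(z_J)+o(1)|J|.
$$

*Proof.* The variables $x_k-g_k$ are orthogonal and have norm $o(1)$. Since $\dim Z_J\le|J|$,
$$
V(J)\le\mathbb E\big\|\mathbb E[g\mid\text{latent variable},z_J]\big\|^2+o(1)|J|.
$$
Reveal the latent variable, and then the bits one at a time. At each step, $g$ is a standard Gaussian conditioned on a convex set. By Prékopa's theorem and Caffarelli's contraction theorem, each of its one-dimensional marginals has the law of $T(g_1)$, with $T$ nondecreasing and 1-Lipschitz.

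Suppose the next bit equals 1 with conditional probability $t=\mathbb P(g_1>s)$. The covariance of this event with any marginal is at most
$$
\operatorname{Cov}(T(g_1),\mathbb 1_{g_1>s})\le\operatorname{Cov}(g_1,\mathbb 1_{g_1>s})=e^{-s^2/2}/\sqrt{2\pi}.
$$
Pólya's inequality states that $4t(1-t)\ge e^{-2s^2/\pi}$. The increment of the conditional mean therefore has conditional second moment at most
$$
\frac{e^{-s^2}}{2\pi t(1-t)}\le\frac2\pi\big(4t(1-t)\big)^{\pi/2-1}\le\frac2\pi-\Big(1-\frac2\pi\Big)(2t-1)^2.
$$
Let $t_j$ be the value of $t$ for bit $j$. The variables $z_j-(2t_j-1)$ are orthogonal. Normalizing them gives $\mathsf D(z_J)\le2\sum_j\mathbb E(2t_j-1)^2$, which proves the first claim.

For the second claim, put $z_j'=\mathrm{sign}\langle b_j,g\rangle$, so that $\|z_j-z_j'\|=o(1)$. If $\Sigma$ is the Gram matrix of $z_J'$, the arcsine law says that the Gram matrix of $b_J$ is $\sin(\pi\Sigma/2)$, entrywise. The function $\sin(\pi s/2)/s$ has absolutely summable Taylor coefficients. Evaluated at $\Sigma$, it is thus a bounded entrywise multiplier in Frobenius and nuclear norm. So $\mathsf h[b_J]\le C\mathsf h[z_J']$, and Lemma A.1(3) concludes. ∎

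### A.4 Near and far neurons

Write $b_i=o_i+w_i$, with $(o_i)$ orthonormal and $\sum_i\|w_i\|^2=\mathsf D$. Put
$$
d_i=\|w_i\|^2+\sum_j\langle o_i,w_j\rangle^2,\qquad J_0=\{i:d_i>\delta\}.
$$
Let $P_0$ project onto $U_0=\operatorname{span}(b_j:j\in J_0)$, and set $\tau_i=\|P_0o_i\|^2$. The near and far sets are
$$
J=J_0\cup\{i:\tau_i>\delta^2\},\qquad F=[n]\setminus J.
$$
Since $\sum_id_i\le2\mathsf D$ and $\sum_i\tau_i\le|J_0|\le2\mathsf D/\delta$,
$$
|J|\le4\mathsf D/\delta^3,\qquad\sum_{i\in F}(d_i+\tau_i)^2\le C\delta\mathsf D. \tag{5}
$$
Call a quantity *negligible* if it is at most $(C\delta+o(1))\mathsf E$. In particular, $o(1)|J|$ is negligible.

**Proposition A.5.** *The quantity $\sum_{i\in F}\|P_{\mathcal N_J}\nu_i\|^2$ is negligible. Moreover,*
$$
\operatorname{Gram}(\nu_F)\succeq(1-\alpha)I+E
$$
*for a matrix $E$ with zero diagonal and negligible $\mathsf h(E)$.*

Call neuron $i$ *intact* if $\|P_Sb_i\|^2\ge1/2$, and *broken* otherwise. Let $h_i$ be the part of $z_i$ of Hermite degree at least three, multiplied by the indicator that $i$ is intact.

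**Lemma A.6.** *The quantity $\sum_{i\in F}\|P_{\mathcal N_J}h_i\|^2$ is negligible.*

*Proof.* Condition on the latent variable. In degree $\ell\ge3$, every element of $\mathcal N_J$ lies in $W_\ell=\operatorname{span}(u_j^{\otimes\ell}:j\in J)$. It suffices to bound $\|P_{W_\ell}u_i^{\otimes\ell}\|$ for intact $i\in F$, uniformly in $\ell$.

*Step 1: a well-conditioned part of $J$.* For $j\in J$, put
$$
\tilde w_j=u_j-o_j,\qquad \tilde d_j=\|\tilde w_j\|^2+\sum_{l\in J}\langle o_j,\tilde w_l\rangle^2.
$$
Let $K=\{j\in J\setminus J_0:\tilde d_j\le4\delta\}$, and let $K'$ be the rest of $J\setminus J_0$. We have $\mathbb E\|u_j-b_j\|^2\le2\eta$, so Bessel's inequality gives $\mathbb E|K'|=o(1)|J|$.

Take a unit coefficient vector $(a_j)_{j\in K}$ and expand $\sum_ja_j(o_j+\tilde w_j)^{\otimes2}$. The mixed terms have total norm at most $4\sqrt\delta$. The two pure sums have inner product $\sum_{j,l}a_ja_l\langle o_j,\tilde w_l\rangle^2$, whose modulus is at most $4\delta$ by Schur's test. Hence the full sum has norm at least $\sqrt{1-8\delta}-4\sqrt\delta\ge1/2$.

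The projection $\mathcal P$ onto $\operatorname{span}(u_j^{\otimes2}:j\in K)$ therefore satisfies
$$
\|\mathcal P(v\otimes v')\|^2\le4\sum_{j\in K}\langle v,u_j\rangle^2\langle v',u_j\rangle^2. \tag{6}
$$

*Step 2: a subspace containing the rest of $J$.* Let $U$ be spanned by $P_SU_0$, the vectors $(u_j)_{j\in K'}$, and all auxiliary directions. The auxiliary directions are orthogonal to $\mathbb R^d$ and play no role below. For $v\in U_0$ we have $P_Uv=P_Sv$. Counting dimensions, as operators on $\mathbb R^d$,
$$
\|P_U(I-P_0)\|_F^2\le|K'|+\operatorname{tr}\big((I-P_S)P_0\big). \tag{7}
$$
The right side has expectation $o(1)|J|$.

*Step 3: interpolation.* Fix an intact $i\in F$. Put $v=u_i$, $v'=P_Uv$, and
$$
\Theta=v'^{\otimes3}+(v-v')\otimes\mathcal P(v\otimes v+v\otimes v'+v'\otimes v').
$$
Then $\langle\Theta,u_j^{\otimes3}\rangle=\langle v,u_j\rangle^3$ for every $j\in J$. Indeed, if $u_j\in U$, the second term vanishes. If $j\in K$, this is the factorization of a difference of cubes.

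Thus $\Theta\otimes v^{\otimes(\ell-3)}$ and $v^{\otimes\ell}$ have the same projection onto $W_\ell$. The norm of that projection is at most $\min(1,\|\Theta\|)$.

Substitute $v=P_S(o_i+w_i)/\|P_Sb_i\|$ in the argument of $\mathcal P$. Apply (6) to products containing $P_So_i$, and use $\|\mathcal P\|\le1$ for the others. This gives $\|\Theta\|\le C\beta_i$, where
$$
\beta_i=\|w_i\|^2+\|P_Uo_i\|^2+\sum_{j\in J}\langle o_i,u_j\rangle^2\le C(d_i+\tau_i+\beta_i'),
$$
$$
\beta_i'=\|P_U(I-P_0)o_i\|^2+\sum_{j\in J}\langle o_i,u_j-b_j\rangle^2.
$$
By (7) and Bessel's inequality, $\mathbb E\sum_i\beta_i'=o(1)|J|$. Finally, $\min(1,\beta_i^2)\le C(d_i+\tau_i)^2+C\beta_i'$, so (5) applies. ∎

### A.5 Proof of Proposition A.5 in the sparse model

All neuron indices in this subsection lie in $F$. Put $\Lambda=\sum_{i\in F}\|b_i\|_4^4$, so that $\eta\Lambda\le C\mathsf E$ by Lemma A.3. Let $I_i$ indicate that $i$ is broken. Chebyshev's inequality gives $\pi_i:=\mathbb EI_i\le C\eta\|b_i\|_4^4$.

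*Step 1: broken neurons.* Let $Q^{\rm br}$ be the Gram matrix of $(I_iz_i)$. We claim that every projection $\Pi$ of rank $m$ satisfies
$$
\operatorname{tr}(\Pi Q^{\rm br})\le C(\eta^2\Lambda+\eta m). \tag{8}
$$
Write $\chi_k=\mathbb 1_{k\notin S}$, and call $(i,k)$ a *spike* if $b_{ik}^2>1/4$.

Suppose first that $i$ is broken although none of its spikes is erased. Summing only over its other coordinates, we then have $Y=\sum_kb_{ik}^2\chi_k>1/2$. Consequently,
$$
\sum_{k\ne l}b_{ik}^2b_{il}^2(\chi_k-\eta)(\chi_l-\eta)\ge(Y-\eta)^2-Y/4-\eta^2\ge1/10.
$$
The left side has second moment at most $2\eta^2\|b_i\|_4^8$. These events therefore contribute at most $C\eta^2\Lambda$ to (8).

There are at most $16\Lambda$ spikes, and each has $|o_{ik}|\ge2/5$. Every row and column thus contains boundedly many, so the spikes split into boundedly many matchings. Since $|z_i|=1$, it remains to bound, for one matching, the $L^2$ norm of
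$$
\sup_{a\in\operatorname{ran}\Pi,\ \|a\|\le1}\ \sum_{(i,k)}\chi_k|a_i|.
$$
The mean of the $\chi_k$ contributes at most $4\eta\sqrt\Lambda$. For the centered part, use symmetrization and then the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). The latter replaces $|a_i|$ by $a_i$ in a Rademacher supremum at the cost of a constant factor. The result is at most $C\sqrt{\eta\operatorname{tr}\Pi}$, which proves (8).

Since $\operatorname{tr}Q^{\rm br}\le C\mathsf E$, at most $C\mathsf E/\delta$ eigenvalues exceed $\delta$. By (8), their sum is $o(1)\mathsf E$. The squares of the others sum to at most $C\delta\mathsf E$. Thus $\mathsf h(Q^{\rm br})$ is negligible.

*Step 2: overlap with the near noises.* We can write
$$
z_i=\sqrt{2/\pi}\,(1+\sigma_i)\langle b_i,x\rangle+h_i+I_iz_i .
$$
Here $\sigma_i=\sqrt p/\|P_Sb_i\|-1$ if $i$ is intact, and $\sigma_i=-1$ otherwise, so $\mathbb E\sigma_i^2\le C\eta$.

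The linear function $\langle b_i,x\rangle$ is orthogonal to $\mathcal N_J$. The family $\sigma_i\langle o_i,x\rangle$ has Gram matrix at most $C\eta I$. The family $\sigma_i\langle w_i,x\rangle$ has total squared norm at most $C\eta\mathsf D$. Lemma A.6 and (8) handle the last two terms. This proves the first assertion.

*Step 3: correlations among far noises.* Let $\Gamma(s)=\arcsin s-s$. Keeping only degrees at least three gives
$$
\operatorname{Gram}(\nu_F)\succeq\tfrac2\pi\big(\mathbb E\,\Gamma(\langle u_i,u_j\rangle)\big)_{ij}=(1-\alpha)I+E,
$$
where $E$ has zero diagonal. Put $\hat w_i=P_Sw_i/\|P_Sb_i\|$ if $i$ is intact, and $\hat w_i=u_i$ otherwise. We compare the matrix above with $Q_{ij}=\mathbb E\,\Gamma(\langle\hat w_i,\hat w_j\rangle)$.

The function $\Gamma$ has nonnegative Taylor coefficients, so $Q$ is a Gram matrix. Splitting each of its vectors into intact and broken parts gives $Q\preceq Q'+CQ^{\rm br}$. Here $Q'\succeq0$ and $\operatorname{tr}Q'\le C\sum_i\|w_i\|^6\le C\delta^2\mathsf D$. Hence $\mathsf h(\operatorname{off}Q)$ is negligible.

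It remains to bound $\sum_{i\ne j}(\mathbb ER_{ij})^2$, where $R_{ij}=\Gamma(\langle u_i,u_j\rangle)-\Gamma(\langle\hat w_i,\hat w_j\rangle)$. We use
$$
|\Gamma(a)-\Gamma(a')|\le C|a-a'|\,(|a-a'|+|a'|)^2\qquad(|a|\le1,\ |a'|\le1/2).
$$

- **Both neurons broken.** Then $R_{ij}=0$.
- **Only $i$ broken.** Then $|R_{ij}|\le C|\langle P_Su_i,o_j\rangle|$, and the squares sum over $j$ to at most $C$. By Cauchy–Schwarz on the event $I_i=1$, the contribution is at most $C\sum_i\pi_i^2\le C\eta^2\Lambda$.
- **Both intact.** Put $\zeta_{ij}=\langle o_i,P_So_j\rangle$ and $s_{ij}=\langle o_i,P_Sw_j\rangle+\langle w_i,P_So_j\rangle$. Since $|s_{ij}|\le2\sqrt\delta$,
$$
|R_{ij}|\le C\big(\zeta_{ij}^2+\delta|s_{ij}|+\delta\|w_i\|\,|\zeta_{ij}|\big).
$$

In the last case, $\sum_{ij}s_{ij}^2\le4\mathsf D$ and $\sum_j\zeta_{ij}^2\le1$. So the last two terms contribute at most $C\delta^2\mathsf D$. For the first term, $\mathbb E\zeta_{ij}^2\le\eta\sum_ko_{ik}^2o_{jk}^2$ when $i\ne j$. The matrix $(o_{jk}^2)$ is a contraction by Schur's test, so
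$$
\sum_{i\ne j}(\mathbb E\zeta_{ij}^2)^2\le\eta^2\sum_i\|o_i\|_4^4\le C\eta^2(\Lambda+\mathsf D).
$$
Every contribution is negligible. ∎

### A.6 Proof of Proposition A.5 in the noisy model

Since $\|\nu_i\|^2\ge1-\alpha$, we may take $E=\operatorname{off}\operatorname{Gram}(\nu_F)$. Put $y_i=\langle b_i,\xi\rangle$ and decompose $\nu_i=\gamma(b_i)+m_i+h_i$, where
$$
m_i=\big(a_1(\theta y_i)-\mathbb Ea_1(\theta y_i)\big)\langle b_i,g\rangle+a_2(\theta y_i)H_2(\langle b_i,g\rangle),
$$
$$
\gamma(b)=(I-P_{\mathcal L})f_b,\qquad f_b=a_0(\theta y)-\theta y\,\mathbb Ea_1(\theta y).
$$
The three families lie in mutually orthogonal subspaces. We show that $\mathsf h[h_F]\le C\delta\mathsf D$, and that the other two families have $\mathsf h=o(1)\mathsf E$. This gives the second assertion. Since $\|m_i\|$ and $\|\gamma(b_i)\|$ are $o(1)$, Lemmas A.1(4) and A.6 then give the first.

*The families $m$ and $h$.* Let $\rho$ be the Gram matrix of $b_F$. The Gram matrix of $m_F$ is $\rho\circ K$, where $K\succeq0$ has diagonal entries $O(\varepsilon^2)$. Hence $\mathsf h[m_F]\le C\varepsilon^2\mathsf D$.

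Likewise, $\mathsf h[h_F]\le\mathsf h(\operatorname{off}\rho^{\circ3})$. For $i\ne j$,
$$
\rho_{ij}^3=\langle w_i,w_j\rangle^3+O\big(\delta\,|\langle o_i,w_j\rangle+\langle w_i,o_j\rangle|\big).
$$
The first term comes from a positive semidefinite matrix of trace at most $\delta^2\mathsf D$. The second has squared Frobenius norm at most $C\delta^2\mathsf D$.

*The family $\gamma$.* We have $f_b=\theta^3\psi_b(y)$, with $\psi_b$ odd and tame and $\mathbb E\psi_b'(y)=0$. The map $b\mapsto\gamma(b)$ is $C\varepsilon^3$-Lipschitz. By Lemma A.1(3), we may replace each $b_i$ by $o_i$ at cost $C\varepsilon^6\mathsf D$.

Let $o\perp o'$ be unit vectors. Independently for each $k$, let $\xi_k'$ equal $\xi_k$ with probability $t$, and be a fresh copy otherwise. Put
$$
\mathcal C(t)=\mathbb E\,\psi_o(\langle o,\xi\rangle)\,\psi_{o'}(\langle o',\xi'\rangle),\qquad\text{so that }\mathcal C(0)=0.
$$
The derivative $\mathcal C'(t)$ is a sum over $k$. Its $k$-th term is the expected covariance of the two factors when coordinate $k$ is shared and the others are held fixed. Taylor expansion in that symmetric coordinate gives
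$$
\mathcal C'(t)=\sum_k\Big(o_ko_k'\,\mathbb E\big[\psi_o'(\langle o,\xi\rangle)\psi_{o'}'(\langle o',\xi'\rangle)\big]+O\big(|o_k|^3|o_k'|+|o_k||o_k'|^3\big)\Big).
$$
The leading terms sum to zero. By (3), the coefficients of $P_{\mathcal L}f_o$ are $O(\varepsilon^4|o_k|^3)$. Therefore
$$
|\langle\gamma(o),\gamma(o')\rangle|\le C\varepsilon^6\sum_k\big(|o_k|^3|o_k'|+|o_k||o_k'|^3\big).
$$
The Minkowski and Cauchy–Schwarz inequalities give, in either phase,
$$
\sum_{j\ne i}\Big(\sum_k|o_{ik}|^3|o_{jk}|\Big)^2\le\Big(\sum_k|o_{ik}|^3\sqrt{1-o_{ik}^2}\Big)^2\le\sum_ko_{ik}^4(1-o_{ik}^2)\le\omega(o_i).
$$
Finally, $\omega(o_i)\le C(\omega(b_i)+\|w_i\|^2)$. So the family $\gamma(b_i)$ has
$$
\mathsf h\le C\varepsilon^{12}\sum_i\omega(b_i)+C\varepsilon^6\mathsf D=o(1)\mathsf E,
$$
by Lemma A.3. ∎

### A.7 Conclusion

Let $\mathcal M=\mathcal L\oplus\mathcal N_J$, which contains $Z_J$. For $i\in F$, write
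$$
z_i=P_{Z_J}z_i+v_i+\nu_i^\circ,\qquad v_i\in\mathcal M\ominus Z_J,\qquad\nu_i^\circ\perp\mathcal M.
$$
Put $\mathsf a=\sum_F\|P_{\mathcal N_J}\nu_i\|^2$ and $\mathsf b=\sum_F\|P_{Z_J}z_i\|^2$. Let $G$ and $N$ be the Gram matrices of $v$ and $\nu^\circ$. Since $\mathcal L\subset\mathcal M$,
$$
V([n])-V(J)\le\operatorname{tr}G(G+N)^+,\qquad\operatorname{tr}G=\alpha|F|-\sum_F\Delta(b_i)+\mathsf a-\mathsf b.
$$
The matrix $N$ is $\operatorname{Gram}(\nu_F)$ minus a positive semidefinite matrix of trace $\mathsf a$. Also $\sum_J\Delta(b_j)=o(1)|J|$. Combining Lemma A.2, Lemma A.4 and Proposition A.5 gives
$$
V([n])\le\alpha n-c\,\mathsf S+(C\delta+o(1))\mathsf E, \tag{9}
$$
where
$$
\mathsf S=\mathsf D(z_J)+\mathsf D(v/\sqrt\alpha)+\mathsf a+\mathsf b+\sum_{i=1}^n\Delta(b_i).
$$

It remains to show that $\mathsf D\le C\mathsf S'$, where $\mathsf S'=\mathsf S+o(1)|J|$. Put $\hat\mu_i=\mu_i/\sqrt\alpha$. Since $v_i-\mu_i=P_{\mathcal N_J}\nu_i-P_{Z_J}z_i$, we have $\mathsf D(\hat\mu_F)\le C\mathsf S$. Lemmas A.3 and A.4 give $\mathsf D(\hat\mu_J)\le C\mathsf S'$.

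Choose orthonormal families $(f_i)_{i\in F}$ and $(f_j)_{j\in J}$ in $\mathcal L$, nearest to $\hat\mu_F$ and $\hat\mu_J$. Let $(\bar z_j)$ be the projection onto $Z_J$ of an orthonormal family nearest to $z_J$. By Bessel's inequality, each of the following replacements changes the $F\times J$ matrix by at most $C\sqrt{\mathsf S'}$ in Frobenius norm:
$$
\sqrt\alpha\,\langle f_i,f_j\rangle\ \to\ \langle f_i,\mu_j\rangle=\langle f_i,z_j\rangle\ \to\ \langle f_i,\bar z_j\rangle\ \to\ \langle v_i,\bar z_j\rangle/\sqrt\alpha=0.
$$
Hence the combined family $f$ has $\mathsf D(f)\le C\mathsf S'$. By Lemma A.3, so does $B$.

By (5), this yields $\mathsf E\le C\mathsf S+o(1)\mathsf E$. Substituting in (9),
$$
V([n])\le\alpha n-(c-C\delta-o(1))\,\mathsf E.
$$
Choose $\delta$ small, and then $\eta_0$ small. Lemma A.3 now gives (2). ∎

## B Proof of Theorem 4.3

**The plateau.** Put $s(t)=\|B(t)^{\circ3}\|_F$, so that $\|b_i\|_4^4\le s$. For a Haar matrix, $\mathbb Es(0)^2\le15/d$. By (3) and (4), $\Phi/n=\sqrt{2/\pi}+O(s)$.

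If $\kappa>0$, then $\Phi/n\le\sqrt{2/\pi}$ everywhere, and $\Phi$ increases along the flow. This proves part 1.

For either sign of $\kappa$, (4) gives $\|\dot B\|_F\le Cs$. Therefore
$$
\dot s\le3\max_{i,k}B_{ik}^2\,\|\dot B\|_F\le Cs^{5/3}.
$$
Hence $s(t)^{-2/3}\ge s(0)^{-2/3}-Ct$, which proves the first claim of part 2.

**The landscape.** Let $\kappa<0$, and suppose that $B$ is not a subsampled signed permutation. Among the entries of modulus less than one, choose $\beta=B_{ik}$ of largest modulus. Put $m=\beta^2\in(0,1)$.

Consider the curve $Be^{t\Omega}$ with $\Omega=b_ie_k^\top-e_kb_i^\top$, and set $v=e_k-\beta b_i$. For a function $f$ of one row, define
$$
\mathcal Tf=(\partial_t^2+\beta\partial_t)\big|_{t=0}\sum_jf(b_j(t)).
$$
Direct differentiation gives
$$
\mathcal Tf=\nabla^2f(b_i)[v,v]+\langle\nabla f(b_i),\beta e_k-b_i\rangle+\sum_{j\ne i}\Big(B_{jk}^2\nabla^2f(b_j)[b_i,b_i]-B_{jk}\partial_kf(b_j)\Big). \tag{10}
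$$
Only row $i$ and the rows with $B_{jk}\ne0$ appear. None of them is a signed coordinate vector, so all their entries have square at most $m$.

Take $f=\frac14\|\cdot\|_4^4$, and put $a=\sum_{l\ne k}B_{il}^4+\sum_{j\ne i}B_{jk}^4\le2m(1-m)$. Then
$$
\mathcal Tf\ge3m(1-m)^2+(3m-1)a\ge m(1-m)^2. \tag{11}
$$

Next we bound $\mathcal T\varrho$ in two ways. First, suppose $\|b\|_\infty^2\le m$ and $v'\perp b$. Expansion in one or two coordinates, as in (3), gives
$$
\partial_l\varrho(b)=b_l\big(\mathbb E\psi_3''(y)+O(m)\big),\qquad\nabla^2\varrho(b)[v',v']=\big(\mathbb E\psi_3''(y)+O(m)\big)\|v'\|^2.
$$
The terms $\mathbb E\psi_3''$ cancel in (10), so $|\mathcal T\varrho|\le Cm$.

Second, write $b_i=\beta e_k+w$, so that $\|w\|^2=1-m$ and $v=(1-m)e_k-\beta w$. The function $\varrho$ is even in each coordinate and has bounded derivatives. At $b_i$, this gives
$$
\partial_w\varrho=\partial_w^2\varrho+O(\|w\|^4),\qquad\partial_k\partial_w\varrho=O(\|w\|^2).
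$$
At $b_j$, it gives
$$
B_{jk}\partial_k\varrho=B_{jk}^2\partial_k^2\varrho+O(B_{jk}^4),\qquad\partial_k\partial_w\varrho=O(|B_{jk}|\,\|w\|).
$$
Since $\sum_{j\ne i}B_{jk}^2\le1-m$, substitution in (10) gives $|\mathcal T\varrho|\le C(1-m)^2$.

The two bounds imply $|\mathcal T\varrho|\le Cm(1-m)^2$. With (4) and (11),
$$
\mathcal T\phi\ge\lambda\,(4|\kappa|-C\theta^2)\,m(1-m)^2>0
$$
for small $\varepsilon$. At a critical point the first derivative vanishes, so the Hessian of $\Phi$ has a positive eigenvalue.

**Convergence.** Since $\xi_1$ is bounded, $\Phi$ is real analytic on $O(d)$. By Łojasiewicz's theorem, every trajectory converges to a critical point. By the center-stable manifold theorem, the initial points that converge to a critical point with an unstable direction form a null set (Lee et al., 2019). Almost surely, the limit is therefore a subsampled signed permutation. ∎

## References

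- Basu Roy Chowdhury, M. and Weiner, E. M. Effects of sparsity and superposition on loss in simple autoencoders. arXiv:2606.18538, 2026.
- Bhadane, S. and Wagner, A. B. On one-bit quantization. arXiv:2202.05292, 2022.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Conde Mendes, V., Bardone, L., Koller, C., Medina Moreira, J., Erba, V., Troiani, E., and Zdeborová, L. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680, 2026.
- Cui, H. and Zdeborová, L. High-dimensional asymptotics of denoising autoencoders. *NeurIPS*, 2023.
- Fesl, B. and Utschick, W. Linear and nonlinear MMSE estimation in one-bit quantized systems under a Gaussian mixture prior. arXiv:2407.01305, 2024.
- Gong, Y. and Lazebnik, S. Iterative quantization: A procrustean approach to learning binary codes. *CVPR*, 2011.
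- Kipnis, A. and Duchi, J. Mean estimation from one-bit measurements. *IEEE Trans. Inf. Theory*, 2022.
- Kögler, K., Shevchenko, A., Hassani, H., and Mondelli, M. Compression of structured data with autoencoders: Provable benefit of nonlinearities and depth. arXiv:2402.05013, 2024.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- Łojasiewicz, S. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- Ma, J., Xu, J., and Maleki, A. Towards designing optimal sensing matrices for generalized linear inverse problems. arXiv:2111.03237, 2021.
- Nguyen, P.-M. Analysis of feature learning in weight-tied autoencoders via the mean field lens. Preprint, 2021.
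- Pólya, G. Remarks on computing the probability integral in one and two dimensions. *Proc. Berkeley Symposium*, 1949.
- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- Refinetti, M. and Goldt, S. The dynamics of representation learning in shallow, non-linear autoencoders. *ICML*, 2022.
- Shevchenko, A., Kögler, K., Hassani, H., and Mondelli, M. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *ICML*, 2023.
- Zhai, Y., Yang, Z., Liao, Z., Wright, J., and Ma, Y. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *JMLR*, 2020.
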